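# Optimal Communication Rounds for Stationary Points of Federated kPCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Ma proved that their Riemannian federated SVRG method (`RFedSVRG`) finds an $\epsilon$-stationary point in $\mathcal O(1/\epsilon^2)$ rounds, and their motivating application is federated kPCA on the Stiefel manifold $\mathrm{St}(d,r)$. We determine how far this guarantee can be improved for that application. It is tight for `RFedSVRG`, already on PCA. Over all randomized algorithms, in high dimension and at high accuracy, the optimal number of rounds is
$$\Theta\Big(\min\Big\{\frac{\delta\sqrt r}{\epsilon},\ \Big(\frac{\delta\sqrt r\,\log(d/r)}{\epsilon}\Big)^{1/2}\Big\}\Big),$$
where $\delta$ measures the heterogeneity of the clients. No logarithmic factor is hidden. The lower bound allows polynomially many local steps, messages of any size and any consensus rule. As a special case we obtain the randomized matrix–vector complexity of finding an approximate eigenpair of a symmetric matrix.

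## 1 Introduction

In federated kPCA, client $i$ stores a covariance matrix $A_i\in\mathbb R^{d\times d}$, and a server coordinates $n$ clients to solve
$$\min_{X\in \mathrm{St}(d,r)} f(X):=-\tfrac12\operatorname{tr}(X^\top AX),\qquad A:=\frac1n\sum_{i=1}^nA_i, \tag{1}$$
where $\mathrm{St}(d,r)=\{X\in\mathbb R^{d\times r}:X^\top X=I_r\}$. The case $r=1$ is PCA.

Li and Ma [1] introduced federated learning on Riemannian manifolds with (1) as the main example. Their Theorem 1 shows that `RFedSVRG` satisfies
$$\min_{t\le T}\|\operatorname{grad}f(x_t)\|^2\le\mathcal O\big(L(f(x_0)-f^*)/T\big), \tag{2}$$
and their experiments track $\|\operatorname{grad} f\|$ on (1) against the number of rounds.

For general smooth functions, first-order methods cannot beat the rate (2) [2], but the hard functions look nothing like (1). The known lower bounds for PCA do not settle the matter either. They show that the *top* eigenvector is hard to find, whereas every invariant subspace of $A$ of dimension $r$ is stationary. A lower bound for stationarity has to hide all eigenvectors at once, from clients that can do a great deal of local work.

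### 1.1 Main Contributions

1. We prove that every randomized $T$-round algorithm leaves a gradient of norm $\Omega(\delta\sqrt r\min\{1/T,\log(d/r)/T^2\})$ on some high-dimensional instance of (1) (Theorem 1). Two clients suffice.

2. We give an algorithm, `FedKrylov`, that attains this bound for all $r$ without any eigengap (Theorem 2). Hence the entire worst-case benefit of local steps is to replace the smoothness $L$ by the heterogeneity $\delta$.

3. We show that on one machine, finding an eigenpair with residual $\epsilon$ takes $\Theta(\min\{1/\epsilon,\sqrt{\log d/\epsilon}\})$ matrix–vector products (Corollary 2). Note that the logarithm is *inside* the square root. For the top eigenvalue it is outside.

4. We construct a PCA instance on which (2) is tight for `RFedSVRG` (Theorem 3). The improvement therefore requires a different algorithm.

### 1.2 Related Work

**Federated optimization on manifolds.** Later methods allow several clients and several local steps together [3, 4]. Their general nonconvex guarantees do not improve the order $1/T$ in (2). For $r=1$, Garber, Shamir and Srebro [5] use one client as a preconditioner and find the top eigenvector in $\tilde{\mathcal O}(\sqrt{\delta/\mathrm{gap}})$ rounds, in our notation. Splitting a hard instance between two clients, so that each round makes only one step of progress, is an idea of Arjevani and Shamir [6].

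**Complexity of eigenvalue problems.** The closest work is by Kuczyński [7] and Chou [8]. They show that *deterministic* algorithms need $\Theta(1/\epsilon)$ products to find one eigenpair of a symmetric matrix with residual $\epsilon$. With a random start, Krylov methods approximate the top of the spectrum in $\mathcal O(\log d/\sqrt\epsilon)$ steps [9, 10], and corresponding lower bounds appear in [11, 12]. The exponent $1/2$ in our upper bound is therefore expected. To our knowledge, the randomized lower bound for stationarity, the factor $\sqrt{\log d}$, and the sharp joint dependence on $r$ and $\delta$ are new.

**Techniques.** Randomly rotated matrices with large multiplicities, and the reduction of adaptive algorithms to block Krylov spaces, come from [12, 13]. We prove a version of this reduction that counts rounds. Our hard spectrum is certified by a positive commutator in the style of Mourre [14]. The local update of `FedKrylov` is a form of waveform relaxation [15], and its last step uses refined Ritz vectors [16]. Its analysis first reduces the objective gap and then the gradient, as is done for convex problems in [17].

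## 2 Preliminaries on Federated kPCA

With the Euclidean metric on $\mathrm{St}(d,r)$,
$$\operatorname{grad}f(X)=-(I-XX^\top)AX .$$
Gradients are measured in the Frobenius norm. For other matrices, $\|\cdot\|$ is the operator norm. The letters $c,C$ denote positive absolute constants.

**Assumption 1 (Smoothness and heterogeneity).** For known $0<\delta\le L$ and all $i$, we have $0\preceq A_i\preceq LI$ and $\|A_i-A\|\le\delta$.

When $\delta=L$ the second condition follows from the first. This is the fully heterogeneous setting of [1].

**Definition 1 (Federated algorithm).** A $(T,q)$-algorithm is a randomized protocol with $T$ rounds. In each round the server sends arbitrary messages to the clients. Each client $i$ then computes at most $q$ adaptively chosen products $x\mapsto A_ix$ and sends an arbitrary reply. The data are accessed in no other way. At the end the server outputs $X\in\mathrm{St}(d,r)$.

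A local gradient costs $r$ products. Exponential maps, parallel transports and consensus steps cost none. Thus one iteration of `RFedSVRG` with $\tau$ local steps takes two rounds with $q=r\tau$. The methods `RFedAvg` and `RFedProx`, as implemented in [1], are covered as well.

## 3 The FedKrylov Algorithm

`RFedSVRG` corrects every local gradient by the difference between the global and local gradients at one anchor point. We instead take this difference at the corresponding point of the previous local trajectory. With $H=A_1$, the update is
$$Y_{0,t}=V,\qquad Y_{k+1,t}=HY_{k,t}+(A-H)Y_{k,t-1},\qquad Y_{k,-1}=0. \tag{3}$$
The server then looks for approximate eigenvectors in the span of the last trajectory.

The parameters are
$$m=\lfloor T/2\rfloor-1,\quad h=\frac m{20},\quad \tau=\Big\lceil \frac{mL}\delta\Big\rceil,\quad s=4000r,\quad \ell=\log\frac{2dTL}{r\delta},$$
$$\sigma=\begin{cases}15\delta/h,&h<40\ell,\\ 200\delta\ell/h^2,&h\ge40\ell,\end{cases}\qquad \mathcal J=\{j\in\mathbb Z:|j\sigma|\le3L\}.$$
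We assume $d\ge 8s$, since otherwise the server can learn $A$ in one round with $q=8s$.

> **Algorithm 1 (`FedKrylov`).**
> 1. Draw $V\in\mathbb R^{d\times8s}$ with independent standard Gaussian entries.
> 2. For $t=0,\dots,m$: in one round, client 1 computes $Y_{0,t},\dots,Y_{\tau,t}$ by (3). In a second round, the server collects $AY_{0,t},\dots,AY_{\tau,t}$.
> 3. Let $\mathcal K$ be the span of the columns of $Y_{0,m},\dots,Y_{\tau,m}$. For $j\in\mathcal J$, let $\mathcal E_j\subset\mathcal K$ be spanned by the right singular vectors of $(A-j\sigma I)|_{\mathcal K}$ with singular value below $300\sigma$.
> 4. Choose a residue class of $j$ modulo $4000$ that maximizes $\sum_j\dim\mathcal E_j$. Form $Z\in\mathbb R^{d\times r}$ from $r$ of these singular vectors with $j$ in this class.
> 5. Output $X=Z(Z^\top Z)^{-1/2}$.

This is a $(T,q)$-algorithm with $q=\mathcal O(rTL/\delta)$. When $\delta=L$ we take $H=0$ instead. Then $Y_{k,t}=A^kV$ for $k\le t$ and $Y_{k,t}=0$ otherwise. The method becomes a block Krylov iteration with no local steps, and it uses $\mathcal O(r)$ products and transmitted vectors per client and round.

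## 4 Complexity analysis

We state the lower bound first, then the matching upper bound, and then the example for `RFedSVRG`. The theorems are proved in Appendix B.

**Theorem 1 (Lower bound, all algorithms).** *Let $n\ge2$, let $d$ be even, and suppose that*
$$\Gamma:=\frac{d}{T^4(nqT+r)}\ge10^{12}.$$
*For every $(T,q)$-algorithm there is an instance satisfying Assumption 1 on which, with probability at least $0.99$,*
$$\|\operatorname{grad}f(X)\|\ge c\,\delta\sqrt r\,\min\Big\{\frac1T,\frac{\log\Gamma}{T^2}\Big\}.$$

**Remark 1.** In the hard instance each $A_i$ is a known multiple of a projection. For any function $\varphi$, computing $\varphi(A_i)x$ then costs one product. So the theorem also holds when clients can solve shifted local linear systems exactly.

**Theorem 2 (Upper bound, Algorithm 1).** *Suppose Assumption 1 holds and $T\ge C\log(2L/\delta)$. With probability at least $0.99$, the output of Algorithm 1 is well defined and satisfies*
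$$\|\operatorname{grad}f(X)\|\le C\,\delta\sqrt r\,\min\Big\{\frac1T,\frac{\ell}{T^2}\Big\}.$$

**Corollary 1 (Optimal rate).** *Let $n\ge2$, let $d$ be even, and let $T\ge C\log(2L/\delta)$. Suppose $q\ge CrTL/\delta$, or only $q\ge Cr$ if $\delta=L$. If $d/r\ge10^{24}\big(nT^5(1+q/r)\big)^2$, then the smallest gradient norm that a $(T,q)$-algorithm can guarantee with probability $0.99$ is*
$$\Theta\Big(\delta\sqrt r\,\min\Big\{\frac1T,\frac{\log(d/r)}{T^2}\Big\}\Big).$$

Indeed, the hypotheses give $\Gamma\ge10^{12}\sqrt{d/r}$ and $\ell=\mathcal O(\log(d/r))$. Solving for $T$ gives the round complexity in the abstract.

**Corollary 2 (One machine).** *Let $\epsilon\le c$ and let $d\ge C\epsilon^{-10}$ be even. Given $0\preceq A\preceq I$, consider finding, with probability $0.99$, a unit vector $x$ and a number $\lambda$ with $\|Ax-\lambda x\|\le\epsilon$. The optimal worst-case number of products with $A$ is $\Theta(\min\{1/\epsilon,\sqrt{\log d/\epsilon}\})$.*

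For the lower bound, one product with $A$ is one round with $n=2$ and $q=1$, and $T\le1/\epsilon$ gives $\Gamma\ge\max\{10^{12},\sqrt d\}$. For the upper bound, use Algorithm 1 with $H=0$ and $r=1$.

**Theorem 3 (Lower bound, `RFedSVRG`).** *Fix $T,\tau\ge1$ and a step size $0<\eta\le1/(2L)$. Run `RFedSVRG` with $\tau$ local steps, each sampled client returning its last local iterate. There are a PCA instance satisfying Assumption 1 and a point $x_0$ such that*
$$\min_{t\le T}\|\operatorname{grad}f(x_t)\|^2\ge\frac{L^2}{96\lceil\eta L\tau T\rceil}\ge\frac{L\,(f(x_0)-f^*)}{48\lceil\eta L\tau T\rceil}.$$

**Remark 2.** Whenever $\eta\tau=\mathcal O(1/L)$, as in [1, Theorem 1], `RFedSVRG` needs $\Omega(L^2/\epsilon^2)$ rounds on PCA. Algorithm 1 with $H=0$ needs $\mathcal O(L/\epsilon)$ rounds in every dimension.

## 5 Conclusions

We determined, up to constants, the number of rounds needed to reach a stationary point of federated kPCA in the regime of Corollary 1. The results assume exact arithmetic, and the constants are not optimized. The lower bound counts local products, so it does not cover clients that read their whole matrix. When $\delta\ll L$, Algorithm 1 sends $\mathcal O(rTL/\delta)$ vectors per round. We do not know whether $\mathcal O(r)$ vectors suffice for the same rate.

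## A Preliminary Results Used in the Proofs

**Fact 1 [18].** Let $G$ be an $a\times b$ standard Gaussian matrix with $a\ge b$. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt b+t$ of $\sqrt a$.

**Fact 2 [19].** For a complex square matrix $M$ and a polynomial $p$, we have $\|p(M)\|\le(1+\sqrt2)\max_{\|x\|=1}|p(x^*Mx)|$.

**Fact 3 [20].** For finitely supported sequences of vectors $(a_j)_{j\in\mathbb Z}$ and $(b_j)_{j\in\mathbb Z}$,
$$\Big|\sum_{j\ne k}\frac{\langle a_j,b_k\rangle}{j-k}\Big|\le\pi\Big(\sum_j\|a_j\|^2\Big)^{1/2}\Big(\sum_j\|b_j\|^2\Big)^{1/2}.$$
This follows from the scalar Hilbert inequality by summing over coordinates.

## B Proofs

### B.1 Proof of Theorem 1

We begin with a discrete measure that no low-degree polynomial can concentrate near any point, and whose atoms are not too small.

**Lemma 1.** *Let $N\ge4$ and $1\le\nu\le N$. There are points $\theta_1,\dots,\theta_N\in[-1,1]$ and weights $\mu_j\ge(4N^3e^{3\nu})^{-1}$ summing to one such that, for all $\lambda\in\mathbb R$ and all real polynomials $p$ of degree at most $N-2$,*
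$$\sum_j\mu_j(\theta_j-\lambda)^2p(\theta_j)^2\ge\Big(\frac{\nu}{28N^2}\Big)^2\sum_j\mu_jp(\theta_j)^2. \tag{4}$$

*Proof.* Let $\gamma=\nu^2/(4N^2)\le1/4$. Define $a_k>0$ by
$$4a_k^2=1-2\gamma+\gamma(k+1)/N,\qquad 0\le k\le N-2,$$
and set $a_{-1}=a_{N-1}=0$. On $\mathbb R^N$ with basis $e_0,\dots,e_{N-1}$, let $Se_k=a_ke_{k+1}$ and $J=S+S^\top$. Then $\|J\|^2\le4\|S\|^2\le1-\gamma$. Let $\theta_j$ be the eigenvalues of $J$, and let $\mu_j$ be the squared $e_0$-coordinates of its unit eigenvectors.

*The inequality.* The last coordinate of $p(J)e_0$ vanishes. It is therefore enough to show $\|(J-\lambda)x\|\ge\nu/(28N^2)$ for unit vectors $x$ with $x_{N-1}=0$.

Let $W=\operatorname{diag}(w_k)$ with $w_k=4N+2+k$, and let $D=SW-WS^\top$. Using $WS-SW=S$ we obtain
$$JD-DJ=\operatorname{diag}\big(4a_k^2+(2w_k-3)(a_k^2-a_{k-1}^2)\big)-J^2.$$
For $k\le N-2$, the entry of the diagonal matrix is at least $1-2\gamma+8N\cdot\gamma/(4N)=1$. Put $v=(1-\|Jx\|^2)^{1/2}$, so that $v\ge\sqrt\gamma\ge1/(2N)$. Since $D$ is antisymmetric,
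$$v^2\le\langle x,(JD-DJ)x\rangle=2\langle(J-\lambda)x,Dx\rangle .$$
The parallelogram law gives
$$\|(S-S^\top)x\|^2=2\|Sx\|^2+2\|S^\top x\|^2-\|Jx\|^2\le v^2 .$$
As $D=W(S-S^\top)-S$, we get $\|Dx\|\le(5N+1)v+\frac12\le7Nv$. Hence $\|(J-\lambda)x\|\ge v/(14N)\ge\nu/(28N^2)$.

*The weights.* Let $Jy=\theta y$ with $y_0=1$, so that the weight of $\theta$ is $1/\|y\|^2$. The numbers $u_k=y_k\prod_{i<k}(2a_i)$ satisfy $u_{k+1}=2\theta u_k-4a_{k-1}^2u_{k-1}$. With $U_k$ the Chebyshev polynomials of the second kind, this gives
$$u_k=U_k(\theta)+\sum_{i=0}^{k-2}U_{k-2-i}(\theta)\,(1-4a_i^2)\,u_i .$$
Let $\alpha=2\sqrt\gamma=\nu/N$ and $M=\max_{k<N}|u_k|e^{-\alpha k}$. From $|U_k(\theta)|\le k+1$,
$$M\le N+2\gamma M\sum_{i\ge2}(i-1)e^{-\alpha i}=N+\frac{2\gamma M}{(e^\alpha-1)^2}\le N+\frac M2 .$$
Thus $|u_k|\le2Ne^\nu$. Also $\prod_{i<k}4a_i^2\ge(1-2\gamma)^N\ge e^{-4\gamma N}\ge e^{-\nu}$. Therefore $\|y\|^2\le4N^3e^{3\nu}$. ∎

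**The hard instance.** Set $N=2T+2$, $b=nqT+r$ and $\nu=\min\{N,\frac16\log\Gamma\}$, and apply Lemma 1. Since $N\le4T$ and $e^{3\nu}\le\sqrt\Gamma$,
$$\frac{d\mu_j}2\ge\frac{\sqrt\Gamma\,Nb}{2048}\ge400Nb .$$
Choose integers $d_j$ with $\sum_jd_j=d/2$ and $|d_j-d\mu_j/2|\le1$. Then $d\mu_j/4\le d_j\le d\mu_j$ and $d_j\ge200Nb$.

Let $B$ be diagonal with eigenvalue $\beta_j=\theta_j/2$ repeated $d_j$ times, and let $Q=(I-B^2)^{1/2}$. The symmetric matrices
$$R_\pm=\begin{pmatrix}B&\pm Q\\ \pm Q&-B\end{pmatrix}$$
satisfy $R_\pm^2=I$. Draw a Haar orthogonal matrix $O$. For each sign, give $\frac\delta2(I+OR_\pm O^\top)$ to $\lfloor n/2\rfloor$ clients. If $n$ is odd, give $\frac\delta2I$ to the last client. All these matrices lie between $0$ and $\delta I$, so Assumption 1 holds. Their average is
$$A=\frac\delta2\big(I+\omega\, O\operatorname{diag}(B,-B)\,O^\top\big),\qquad \omega=\frac{2\lfloor n/2\rfloor}n\ge\frac23. \tag{5}$$

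For $G\in\mathbb R^{d\times b}$, let $\mathcal W_k(G)$ be the span of the columns of all matrices $PG$, where $P$ is a product of at most $k$ factors from $\{R_+,R_-\}$. The next lemma shows that a round adds at most two factors, however many local products it contains.

**Lemma 2.** *The run of a $(T,q)$-algorithm on this instance can be coupled with a standard Gaussian $G\in\mathbb R^{d\times b}$ so that $\operatorname{range}(O^\top X)\subset\mathcal W_{2T}(G)$ almost surely.*

*Proof.* Fix the random seed. Products with $\frac\delta2I$ reveal nothing and are ignored. We may assume that every other client makes exactly $q$ queries per round. Clients do not interact within a round, so we process all queries to $R_+$ first and then all queries to $R_-$.

We sample $O$ gradually. At any time $O$ has been revealed on a subspace $\mathcal F$, initially zero. Given the past, $O$ is uniform among the orthogonal matrices with this restriction, and the next query $x$ is determined. We process $x$ in two steps.

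1. Draw a fresh column $g$ of $G$. Let $x^\perp$ be the component of $x$ orthogonal to $O\mathcal F$. If $x^\perp\neq0$, then $O^\top x^\perp/\|x^\perp\|$ is uniform on the unit sphere of $\mathcal F^\perp$. Realize it as the normalized projection of $g$ onto $\mathcal F^\perp$, and add it to $\mathcal F$. Now $O^\top x$ is known and lies in $\mathcal F$.
2. Let $y=R_\pm O^\top x$. Sample $Oy$ from its conditional law and add $y$ to $\mathcal F$. This determines the answer to the query.

Both steps preserve the conditional uniformity of $O$. At the end, apply step 1 to the $r$ columns of $X$ and sample the rest of $O$. At most $b$ Gaussian columns are used, and any unused columns are drawn independently.

Suppose $\mathcal F\subset\mathcal W_k$ before a run of queries to the same matrix $R\in\{R_+,R_-\}$. The space $\mathcal W_k+R\mathcal W_k$ contains every column of $G$, and it is invariant under $R$ because $R^2=I$. So $\mathcal F$ stays in this subspace of $\mathcal W_{k+1}$ throughout the run. There are $2T$ runs, and the final applications of step 1 only add columns of $G$ to $\mathcal F$. ∎

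*Proof of Theorem 1.* Split $G$ into its upper and lower halves $G_1,G_2$. Let $G_{1j},G_{2j}$ be their rows belonging to $\beta_j$. Apply Fact 1 with $t=\sqrt{d_j}/4$. With probability at least $1-2Ne^{-200N/32}\ge0.99$, each matrix $[G_{1j},G_{2j}]$ has all its singular values in $[\frac12\sqrt{d_j},\frac32\sqrt{d_j}]$. On this event, the squared singular values of
$$F_j=\big[G_{1j},\ (1-\beta_j^2)^{1/2}G_{2j}\big]$$
lie in $[\frac3{64}d\mu_j,\frac94d\mu_j]$. The ratio of these endpoints is $48<7^2$.

By induction, a product of $k$ factors $R_\pm$ has diagonal blocks of the form $p(B)$ with $\deg p\le k$, and off-diagonal blocks of the form $p(B)Q$ with $\deg p\le k-1$. So if $y=(y_1,y_2)\in\mathcal W_{2T}(G)$, the part of $y_1$ belonging to $\beta_j$ equals $F_j\,\mathbf p(\theta_j)$. Here $\mathbf p$ is an $\mathbb R^{2b}$-valued polynomial of degree at most $2T=N-2$ that does not depend on $j$. Applying (4) to each coordinate of $\mathbf p$ gives
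$$\|(B-\lambda)y_1\|\ge\frac17\cdot\frac12\cdot\frac{\nu}{28N^2}\,\|y_1\|\qquad\text{for all }\lambda\in\mathbb R.$$
The same holds for $y_2$, after exchanging $G_1$ and $G_2$. By (5) and Lemma 2,
$$\|(A-\lambda)x\|\ge\frac{\delta\nu}{1176N^2}\|x\|\qquad\text{for all }x\in\operatorname{range}(X),\ \lambda\in\mathbb R .$$
Choose an orthonormal basis $x_1,\dots,x_r$ of $\operatorname{range}(X)$ that diagonalizes the compression of $A$, with eigenvalues $\rho_i$. Then
$$\|\operatorname{grad}f(X)\|^2=\sum_{i=1}^r\|Ax_i-\rho_ix_i\|^2\ge r\Big(\frac{\delta\nu}{1176N^2}\Big)^2 .$$
This is the claimed bound. It holds with probability at least $0.99$ over $O$ and the seed, and hence with that probability over the seed for some fixed $O$. ∎

### B.2 Proof of Theorem 2

For both choices of $H$ we have $0\preceq H\preceq LI$ and $\|A-H\|\le\delta$. The hypothesis on $T$ ensures $h\ge\max\{15,\log(L/\delta)\}$. It follows that $\delta/h^2\le\sigma\le\delta$ and $|\mathcal J|\le7L/\sigma$.

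Call $\varphi$ *admissible* if it is real on $\mathbb R$, analytic on the strip $|\operatorname{Im}\lambda|\le15\delta$, and bounded there by $2e^{3h}$. We first show that the algorithm can apply every admissible function of $A$, up to a small error.

**Lemma 3.** *For admissible $\varphi$ there is a matrix $P$ with $P\operatorname{range}(V)\subset\mathcal K$ and $\|P-\varphi(A)\|\le22(L/\delta)e^{-10h}$.*

*Proof.* Let $a=\delta/L$, $M=2e^{3h}$ and $E=A-H$. Since $4L\sinh(2a)\le4\delta\sinh2<15\delta$, the function $\varphi(4L\cos w)$ is analytic and bounded by $M$ for $|\operatorname{Im}w|\le2a$. So the $k$th Chebyshev coefficient of $\varphi$ on $[-4L,4L]$ has absolute value at most $2Me^{-2ak}$. The truncation $p$ of degree $\tau$ satisfies $\|p(A)-\varphi(A)\|\le Me^{-2m}/a$.

On the filled ellipse $\{4L\cos w:|\operatorname{Im}w|\le a\}$ we have $|p|\le2M/(1-e^{-a})\le4M/a$. The semi-axes of this ellipse are at least $4L$ and $4\delta$. It therefore contains the rectangle $|\operatorname{Re}\lambda|\le3L$, $|\operatorname{Im}\lambda|\le2\delta$, and hence the numerical range of $H+zE$ for complex $|z|\le2$. Fact 2 gives $\|p(H+zE)\|\le10M/a$ for such $z$.

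Let $P$ be the Taylor polynomial of degree $m$ of $z\mapsto p(H+zE)$ at $0$, evaluated at $z=1$. Cauchy's estimates give $\|P-p(A)\|\le10M2^{-m}/a$. The total error is at most $11M2^{-m}/a\le22e^{-10h}/a$.

Finally, induction in (3) shows that $Y_{k,t}$ is the Taylor polynomial of degree $t$ of $(H+zE)^kV$, evaluated at $z=1$. So $PV$ is a linear combination of $Y_{0,m},\dots,Y_{\tau,m}$. ∎

The next lemma turns a residual bound that holds on average over $j$ into $r$ orthonormal vectors.

**Lemma 4.** *Let $\mathcal Y$ be a space of dimension $s$. For $j\in\mathcal J$, let $v_j:\mathcal Y\to\operatorname{range}(V)$ be linear and let $\varphi_j$ be admissible. Write $z_j=\varphi_j(A)v_j(y)$ and $F^2=\sum_j\|z_j\|^2$. Suppose that every nonzero $y\in\mathcal Y$ satisfies*
$$F>0,\qquad\max_j\|v_j(y)\|^2\le e^hF^2,\qquad\sum_j\|(A-j\sigma)z_j\|^2\le(200\sigma F)^2. \tag{6}$$
*Then Algorithm 1 returns $X$ with $\|\operatorname{grad}f(X)\|\le300\sigma\sqrt{2r}$.*

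*Proof.* Let $x_j=P_jv_j(y)\in\mathcal K$, with $P_j$ from Lemma 3. Since $L/\delta\le e^h$ and $L/\sigma\le e^{2h}$,
$$\Big(\sum_j\|x_j-z_j\|^2\Big)^{1/2}\le\sqrt{7L/\sigma}\cdot22\frac L\delta e^{-9.5h}F\le\frac{\sigma F}{4L}.$$
Using $\|A-j\sigma\|\le4L$ and $\sigma\le L$, we obtain for $y\ne0$
$$\sum_j\|(A-j\sigma)x_j\|^2\le(201\sigma F)^2<(300\sigma)^2\big(\tfrac34F\big)^2\le(300\sigma)^2\sum_j\|x_j\|^2 .$$
If $\sum_j\dim\mathcal E_j<s$, then some $y\ne0$ has $x_j\perp\mathcal E_j$ for all $j$. This contradicts the last display. Hence $\sum_j\dim\mathcal E_j\ge s$, and the residue class chosen in step 4 has total dimension at least $r$.

For $j$ in that class, take any $\xi_j\in\mathcal E_j$ and put $e_j=(A-j\sigma)\xi_j$. The symmetry of $A$ gives
$$(j-k)\sigma\langle\xi_j,\xi_k\rangle=\langle\xi_j,e_k\rangle-\langle e_j,\xi_k\rangle .$$
The differences $j-k$ are multiples of $4000$, so Fact 3 yields
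$$\Big|\sum_{j\ne k}\langle\xi_j,\xi_k\rangle\Big|\le\frac{2\pi\cdot300}{4000}\sum_j\|\xi_j\|^2\le\frac12\sum_j\|\xi_j\|^2 .$$
Therefore $Z^\top Z\succeq\frac12I$. Moreover $AZ=Z\Lambda+R$ with $\Lambda$ diagonal and $\|R\|_F\le300\sigma\sqrt r$. The claim follows from
$$(I-XX^\top)AX=(I-XX^\top)R(Z^\top Z)^{-1/2}.\qquad∎$$

*Proof of Theorem 2.* Since $\sigma\le C\delta\min\{1/T,\ell/T^2\}$, it suffices to verify (6).

We use the entire function $\Phi(x)=(\sin x/x)^2$, which satisfies $|\Phi(x)|\le e^{2|\operatorname{Im}x|}$. For real $x$ we have $0\le\Phi(x)\le\min\{1,x^{-2}\}$, and $\Phi(x)\ge\frac12$ when $|x|\le1$. Splitting the sum at $|u-j|=8$ shows that, for real $u$,
$$0\le\chi_j\le2\min\Big\{1,\frac{64}{(u-j)^2}\Big\}\ \text{ for all }j\quad\Longrightarrow\quad\sum_j(u-j)^2\chi_j^2\le4(1088+1152)=8960. \tag{7}$$

**Case 1: $h<40\ell$.** The functions $\varphi_j(\lambda)=\Phi(\lambda/\sigma-j)$ are admissible, because $\sigma=15\delta/h$. For $\lambda\in[0,L]$ we have $\sum_j\varphi_j(\lambda)^2\ge\frac14$, and (7) gives $\sum_j(\lambda-j\sigma)^2\varphi_j(\lambda)^2\le8960\sigma^2$. So (6) holds with $v_j(y)=y$ on any $s$-dimensional subspace of $\operatorname{range}(V)$.

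**Preparation for $h\ge40\ell$.** Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A$, with orthonormal eigenvectors $u_i$. Put $\lambda_*=\lambda_{2s}$. By Fact 1, with probability at least $0.99$, we have $\|V\|\le3\sqrt d$ and the $2s\times8s$ matrix $[u_1,\dots,u_{2s}]^\top V$ has smallest singular value at least $\sqrt s$. On this event there is a linear map $v:\operatorname{span}(u_1,\dots,u_{2s})\to\operatorname{range}(V)$ with
$$v(y)-y\perp u_1,\dots,u_{2s},\qquad\|v(y)\|\le\rho\|y\|,\qquad\rho=3\sqrt{d/s}.$$

Set $\omega=10\ell/h\le\frac14$ and $\gamma=20\delta\omega^2$, so that $\sigma=20\delta\omega/h\le\gamma$. For real $a$ define
$$\theta_a(\lambda)=\sqrt{\tanh\frac{a-\lambda}{20\delta}},\qquad g_a(\lambda)=\cos\big(h\,\theta_a(\lambda)\big).$$
On the strip, the argument of $\tanh$ has imaginary part at most $3/4<\pi/4$ in absolute value, so $|\theta_a|\le1$. Even entire functions of $\theta_a$ are analytic there, and $|g_a|\le e^h$. On the real line,
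$$|g_a(\lambda)|\le1\ \text{ for }\lambda\le a,\qquad g_a(\lambda)\ge\cosh(h\omega/2)\ge\Xi:=\tfrac12e^{5\ell}\ \text{ for }\lambda\ge a+\gamma .$$
Since $L/\sigma\le T^2L/\delta\le e^{2\ell}$ and $\rho^2\le e^\ell$,
$$448\,(L/\sigma)^3(\rho/\Xi)^2\le1792e^{-3\ell}\le1. \tag{8}$$

**Case 2: $h\ge40\ell$ and $\lambda_s\ge\lambda_*+\gamma$.** Here there is a gap, and we recover the top eigenvectors. Let $\mathcal Y=\operatorname{span}(u_1,\dots,u_s)$ and $g=g_{\lambda_*}$. For $y\in\mathcal Y$, let $y_j$ be its spectral component in $[j\sigma,(j+1)\sigma)$. Take $\varphi_j=g$ and $v_j(y)=v(g(A)^{-1}y_j)$, where the inverse is taken on $\mathcal Y$.

Then $z_j=y_j+w_j$ with $w_j\perp y_j$ and $\|w_j\|\le\|v_j(y)\|\le(\rho/\Xi)\|y_j\|$. Hence $F\ge\|y\|$, and by (8),
$$\|(A-j\sigma)z_j\|\le(\sigma+L\rho/\Xi)\|y_j\|\le2\sigma\|z_j\| .$$
This gives (6).

**Case 3: $h\ge40\ell$ and $\lambda_s<\lambda_*+\gamma$.** Here many eigenvalues lie in the window $\mathcal I=[\lambda_*-\gamma,\lambda_*+\gamma]$. We first concentrate on this window and then localize inside it.

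Let $\mathcal Y=\operatorname{span}(u_{s+1},\dots,u_{2s})$, $v_j=v$ and $g=g_{\lambda_*-\gamma}$. For $y\in\mathcal Y$, the vector $v(y)$ has no spectral component above $\mathcal I$. Write $g(A)v(y)=w+w'$, where $w$ is the component in $\mathcal I$ and $w'$ is the component below it. Then $\|w\|\ge\Xi\|y\|$ and $\|w'\|\le\rho\|y\|$.

Let $\theta=\theta_{\lambda_*+2\gamma}$, with the positive square root on $\mathcal I$. There the argument of $\tanh$ lies in $[\omega^2,3\omega^2]$. So $\theta\in[\omega/2,2\omega]$, the derivative of $\tanh$ lies in $[\frac12,1]$, and
$$\tfrac18\le h\sigma|\theta'(\lambda)|\le1\qquad(\lambda\in\mathcal I). \tag{9}$$
For $j\sigma\in\mathcal I$ (which implies $j\in\mathcal J$), put
$$\chi_j(\lambda)=\Phi\big(h(\theta(\lambda)-\theta(j\sigma))\big)+\Phi\big(h(\theta(\lambda)+\theta(j\sigma))\big).$$
Put $\chi_j=0$ for the other $j$. Each $\chi_j$ is even in $\theta(\lambda)$ and bounded by $2e^{2h}$ on the strip. Thus $\varphi_j=\chi_jg$ is admissible.

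For real $\lambda$ below $\mathcal I$ we have $0\le\chi_j(\lambda)\le2$. Every $\lambda\in\mathcal I$ is within $\sigma$ of a grid point in $\mathcal I$, so (9) gives $\sum_j\chi_j(\lambda)^2\ge\frac14$. By (9) again, the hypothesis of (7) holds on $\mathcal I$ with $u=\lambda/\sigma$. Consequently $F^2\ge\frac14\|w\|^2\ge\|y\|^2$, and by (8),
$$\sum_j\|(A-j\sigma)z_j\|^2\le8960\sigma^2\|w\|^2+\frac{7L}\sigma\cdot64L^2\|w'\|^2\le8961\sigma^2\|w\|^2\le(200\sigma F)^2 .$$
Finally, $\|v(y)\|^2\le e^\ell\|y\|^2\le e^hF^2$. This gives (6) and completes the proof. ∎

### B.3 Proof of Theorem 3

Let $P=\lceil\eta L\tau T\rceil$ and $d=\tau T+2$. Take the $d$-point Gauss quadrature rule for the probability density $w(u)\propto(1-u^2)^{6P-1}$ on $[-1,1]$. Let $B$ be the diagonal matrix of its nodes, and let $x_0$ be the vector of square roots of its weights. Give every client $A=\frac L2(I+B)$.

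The variance-reduction term vanishes and all sampled clients return the same point. So each iteration of `RFedSVRG` performs $\tau$ Riemannian gradient steps on the sphere. Let $g=\|\operatorname{grad}f(x)\|\le L/2$. One step maps $x$ to a multiple of $(I+\alpha(B-\rho I))x$, where
$$\rho=x^\top Bx,\qquad0\le\alpha=\frac L2\cdot\frac{\tan(\eta g)}g\le0.6\,\eta L\le0.3,$$
and the quotient is read as $\eta$ if $g=0$.

Hence, for $t\le T$, the iterate $x_t$ is a multiple of $p(B)x_0$, where $p$ is a product of at most $\tau T$ factors $1+\alpha_i(u-\rho_i)$. Each factor is at least $0.4$ on $[-1,1]$. It follows that $\psi=p'/p$ satisfies $|\psi|\le1.5P$ and $|\psi'|\le1.5P$ there.

The quadrature is exact up to degree $2\tau T+3$. Therefore
$$\|\operatorname{grad}f(x_t)\|^2=\frac{L^2}4\operatorname{Var}(u),$$
where $u$ has density proportional to $p^2w$. The function
$$\Psi(u)=\frac{\big((1-u^2)p^2w\big)'}{p^2w}=2(1-u^2)\psi(u)-12Pu$$
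is $21P$-Lipschitz. Integration by parts gives $\mathbb E\Psi=0$ and $\mathbb E[1-u^2]=-\operatorname{Cov}(u,\Psi)$. The first identity implies $|\mathbb Eu|\le\frac14$. The second then gives
$$\tfrac{15}{16}-\operatorname{Var}(u)\le\mathbb E[1-u^2]\le21P\operatorname{Var}(u).$$
Thus $\operatorname{Var}(u)\ge1/(24P)$, which proves the first inequality of the theorem. The second follows from $f(x_0)-f^*\le L/2$. ∎
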